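# THE ATTAINABLE ACCURACY OF PRODUCTIVITY INDEXES ALONG A RANDOM WALK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vinod and Ullah (1987) measure productivity by inserting nonparametric elasticities into a chained Törnqvist index. This paper asks how accurate any index can be, even when the elasticities are known. Technical change is neutral but otherwise unrestricted. The log cost function has Hölder smoothness $r>1$, and its $p\ge2$ arguments follow a driftless Brownian motion observed at $n+1$ equally spaced dates in a fixed period. Elasticities are observed with independent normal errors of standard deviation $\sigma\in[0,1]$.

For $p\ge5$ the minimax mean squared error has the exact order $n^{1-r}+(\sigma^2/n)^{1-1/r}$, and a chained index attains it. For $p\le4$ a spline index does strictly better, provided the starting point and the volatility are independent with bounded, compactly supported densities. Under this proviso the Törnqvist index with exact elasticities is rate optimal if and only if $p\ge5$ and $r\le3$. Under the same proviso, and for noninteger $r$, the spline index is minimax up to a logarithmic factor for every $p\ge2$. Our explicit upper and lower exponents agree for $p\ge4$, but not for $p=2,3$.

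## 1. INTRODUCTION AND THE MODEL

Productivity growth is the part of a change in cost that is not explained by changes in outputs and input prices. Following Caves, Christensen and Swanson (1980), Vinod and Ullah (1987) compute the explained part by chaining elasticities from one date to the next. Their contribution is to obtain the elasticities without a functional form. This paper is concerned with how far the resulting index can be improved, whether by better elasticities or by a better formula.

Let $z_t\in\mathbb R^p$ hold the logs of outputs and of relative input prices, and let $C_t$ be cost in units of the numeraire input. We write
$$\ln C_t=g(z_t)-\alpha_t,\qquad t=0,\dots,n, \tag{1.1}$$
where the technology levels $\alpha_t$ are unrestricted. Since cost is observed, measuring $\alpha_n-\alpha_0$ amounts to measuring
$$\theta(g)=g(z_n)-g(z_0). \tag{1.2}$$
The gradient of $g$ consists of output elasticities and cost shares. Given a measurement $S_t$ of $\nabla g(z_t)$, the chained Törnqvist index is
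$$\hat\theta_T=\sum_{t=1}^n\tfrac12(S_{t-1}+S_t)\cdot(z_t-z_{t-1}). \tag{1.3}$$
Equation (1.6) of Vinod and Ullah is this rule with input quantities in place of prices. With one output and constant returns it is exactly of the form (1.3), with $z_t$ the log input ratios and $g$ the log production function.

We consider the model
$$z_t=U+VB(t/n),\qquad S_t=\nabla g(z_t)+\sigma\varepsilon_t. \tag{1.4}$$
Here $B$ is a standard Brownian motion in $\mathbb R^p$, $p\ge2$, and the $\varepsilon_t$ are i.i.d. $N(0,I)$. The starting point $U$ and volatility $V\in[1,2]$ are observed, and may be fixed or random. The pair $(U,V)$, the process $B$ and the errors are independent. The number $\sigma\in[0,1]$ is known, and $\sigma=0$ represents a perfect elasticity estimator.

Fix $r>1$. Let $\mathcal G_r$ contain the functions on $\mathbb R^p$ whose derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by a fixed constant, those of the highest order being Hölder with that constant and exponent $r-\lceil r\rceil+1$. An index $\hat\theta$ is any measurable function of the data. Define
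$$R(\hat\theta)=\sup_{g\in\mathcal G_r}E(\hat\theta-\theta(g))^2,\qquad R^*=\inf_{\hat\theta}R(\hat\theta),\qquad M=\min\{n,(n/\sigma^2)^{1/r}\}. \tag{1.5}$$
Note that $n^{1/r}\le M\le n$ and $\sigma^2/n\le M^{-r}$.

Diewert (1976) showed that (1.3) is exact for translog functions, and Trivedi (1981) studied its error along smooth paths. Chained indexes drift when prices oscillate. This led Hill (2001) to link similar rather than adjacent dates, and Ivancic, Diewert and Fox (2011) to use multilateral comparisons. These authors study particular formulas, and a lower bound valid for all formulas appears to be new.

Hall and Yatchew (2007) use derivative data nonparametrically, but with independently drawn regressors. Clark and Cameron (1980) and Altmeyer (2021) give lower bounds for discretized Brownian functionals. In their problems the function is known and the path between observations is missing. In (1.2) the missing part of the path is irrelevant and the function is unknown.

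We find that the answer depends on whether the path returns close to its own past. For $p\ge5$ it seldom does, and the errors of successive links must accumulate. For $p\le4$ the returns allow most links to be bypassed.

Several ideas are borrowed. The lower bound uses a random, quantitative analogue of Whitney's (1935) function that is not constant on an arc of critical points. Cancellation in a chain follows the forward and backward martingale method of Lyons and Zheng (1988). Random shifts and dilations are used much as in the quadrature of Krieg and Novak (2017). Comparing a quantity with cut times from below and with loop erasure from above follows Burdzy and Lawler (1990b).

## 2. NON-PARAMETRIC INDEX NUMBERS

### 2.1 The Block Index

Put $d=\lceil r+p/2\rceil$ and $m=\max\{m_0,\lceil n/M\rceil\}$, where $m_0$ is a large constant. Divide the $n$ steps into consecutive blocks of $m$ steps, the last block absorbing the remainder. Adjacent blocks share an endpoint, and the number of blocks is of order $M$.

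Within each block, regress every coordinate of $S_t$ on the polynomials in $z_t$ of degree at most $d$. The *link* of the block is the line integral of the fitted field along the segment from its first point to its last. The block index $\hat\theta_B$ is the sum of the links.

### 2.2 The Spline Index

Let $\|\cdot\|$ be the usual rotation invariant norm of the Sobolev space $H^{r+p/2}(\mathbb R^p)$, and let $\|\cdot\|_*$ be its dual norm. Since $r>1$, this space embeds in $C^1$. Put $b_t=(z_t-U)/V$. For weights $w_t\in\mathbb R^p$ let
$$\nu_w(f)=f(b_n)-f(b_0)-\sum_tw_t\cdot\nabla f(b_t).$$
Choose $w$ to attain
$$K=\min_w\Big\{\|\nu_w\|_*^2+\sigma^2\sum_t|w_t|^2\Big\}, \tag{2.1}$$
and set $\hat\theta_S=V\sum_tw_t\cdot S_t$. This is the familiar spline, or kriging, rule. The minimizer is unique because the $b_t$ are almost surely distinct. Hilbert space duality gives
$$K=\sup\Big\{(f(b_n)-f(b_0))^2:\ \|f\|^2+\sigma^{-2}\sum_t|\nabla f(b_t)|^2\le1\Big\}. \tag{2.2}$$
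When $\sigma=0$, a term $\sigma^{-2}x$ means $0$ if $x=0$ and $\infty$ otherwise.

## 3. PROPERTIES OF THE INDEXES

Throughout, $n$ is sufficiently large. Constants $c,C>0$ do not depend on $n$ or $\sigma$, and all limits are uniform in $\sigma$. The sign $\asymp$ denotes equality up to such constants. The upper bounds for the spline index need the following assumption.

**D:** $U$ and $V$ are independent and have bounded densities with bounded supports.

We first collect the known results about random paths that will be used.

**THEOREM 1.**

*(a) A Brownian segment is almost surely nonpolar when $p\le3$. When $p=4$, independent Brownian paths from distinct points are almost surely disjoint.*

*(b) For $p=2,3$, two independent Brownian paths of duration $T$, started a distance $u$ apart, are disjoint with probability $\asymp\min\{1,(u^2/T)^{\zeta_p}\}$. Here $\zeta_2=5/8$ and $0<\zeta_3\le1/2$.*

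*(c) Stop a simple random walk when it leaves the ball of radius $u$. The expected length of its loop erasure is at most $u^{5/4+o(1)}$ for $p=2$, and at most $u^{5/3+o(1)}$ for $p=3$.*

*(d) A simple random walk of $L$ steps can be coupled with a Brownian motion of the same covariance so that, with probability $1-O(L^{-4})$, they differ by at most $C\log L$ at times $0,\dots,L$.*

PROOF: For (a) see Dvoretzky, Erdős and Kakutani (1950). For (b) see Lawler (1996), with the exponents from Lawler, Schramm and Werner (2001) and Burdzy and Lawler (1990a). For (c) see Kenyon (2000), Masson (2009), Lawler (1999) and Shiraishi (2018). For (d) see Lawler and Limic (2010, Ch. 7). ∎

We turn to the new results.

**THEOREM 2.** *In model (1.4), $R(\hat\theta_B)\le CM^{1-r}$ for every $p\ge2$. If $p\ge5$, then*
$$R^*\asymp M^{1-r}\asymp n^{1-r}+(\sigma^2/n)^{1-1/r}. \tag{3.1}$$

PROOF: Steps 1 and 2 give the upper bound, and Steps 3 to 5 the lower bound. Only Step 5 uses $p\ge5$.

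*Step 1. A single block.* For a block of $m$ steps put $\rho=(m/n)^{1/2}\asymp M^{-1/2}$. Write its continuous path as $z+V\rho W(u)$, $0\le u\le1$, where $W$ is a standard Brownian motion. Let $\lambda$ be the minimum of $m^{-1}\sum_{i=0}^mQ(W(i/m))^2$ over polynomials $Q$ of degree at most $d$ with unit coefficient vector. Put
$$\Gamma=1+2\sup|W|+1/\lambda.$$
We claim that any given moment of $\Gamma$ is bounded, uniformly in $m\ge m_0$, once $m_0$ is large enough.

Let $D$ be the number of monomials, fix an integer $l$, and put $\Delta=\lfloor m/(lD)\rfloor\asymp m$. The indices contain $\Delta$ disjoint progressions with gap $\Delta$, each consisting of $l$ runs of $D$ points.

The Vandermonde determinant of a run is translation invariant, so it is a nonzero polynomial in the Gaussian increments within the run. Hence $P(|\det|\le u)\le Cu^\gamma$, where $\gamma>0$ depends only on $p$ and $d$ (Carbery and Wright, 2001). The runs of a progression have independent determinants. The largest of their absolute values is therefore at most $u$ with probability at most $Cu^{\gamma l}$.

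The sum of $Q^2$ over a run is at least $c\det^2(1+\sup|W|)^{-2dD}$. Averaging over the progressions, using Jensen's and Hölder's inequalities, and taking $l$ large proves the claim.

Let $\Omega$ be the ball of radius $2\Gamma\rho$ about $z$. It contains every point within $\rho$ of the block's path. For every $Q$ of degree at most $d$,
$$\sup_\Omega|Q|\le C\Gamma^{d+1}\Big(m^{-1}\sum_{t\in\text{block}}Q(z_t)^2\Big)^{1/2}. \tag{3.2}$$
Below, the exponent in $\Gamma^C$ depends only on $p$ and $r$.

Least squares is a contraction, so by (3.2) the squared weights of the link sum to at most $C\Gamma^C\rho^2/m=C\Gamma^C/n$. The link is exact for the Taylor polynomial of $g$ at $z$. Its error $e$ in the absence of noise therefore satisfies
$$|e|\le C\Gamma^C\rho^r. \tag{3.3}$$
Moreover, $e$ changes sign when the block is reversed.

*Step 2. Cancellation along a chain.* Fix $U$ and $V$, and consider the first $L$ blocks, all of equal length. Let $e$ be any function of a block that changes sign under reversal. Suppose $|e|$ is bounded by a function of the block's increments with $L^2$ norm $\kappa$. We show that
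$$E\Big(\sum_{j=0}^{L-1}e_j\Big)^2\le CL\kappa^2. \tag{3.4}$$
Let block $j$ run from $y_j$ to $y_{j+1}$. Let $\Phi(y)$ be the mean of $e$ for a block started at $y$, so that $|\Phi|\le\kappa$. Let $\bar e_j$ be the conditional mean of $e_j$ given the path from $y_{j+1}$ onward. Then
$$2\sum e_j=\sum(e_j-\Phi(y_j))+\sum(e_j-\bar e_j)+\sum(\bar e_j+\Phi(y_{j+1}))+\Phi(y_0)-\Phi(y_L).$$
The first sum is a forward martingale and the second a backward martingale. Each has $L^2$ norm at most $\kappa\sqrt L$.

If the increments of block $j$ were independent of $y_{j+1}$, reversal would give $\bar e_j=-\Phi(y_{j+1})$. They depend on $y_{j+1}$ only through their sum, whose squared correlation with $y_{j+1}$ is $1/(j+1)$ in each coordinate. For $j\ge1$, the chi-square divergence of the joint law from the product law is thus $(1+1/j)^p-1$.

By the Cauchy–Schwarz inequality, $\bar e_j+\Phi(y_{j+1})$ has $L^2$ norm at most $C\kappa/\sqrt j$. For $j=0$ its norm is at most $2\kappa$. Summation proves (3.4).

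Apply (3.3) and (3.4), treating the last block separately. Each $S_t$ enters at most two links, so
$$R(\hat\theta_B)\le CM\rho^{2r}+CM\sigma^2/n\le CM^{1-r}.$$

*Step 3. An information inequality.* We use a form of the van Trees inequality (Gill and Levit, 1995). Let $\varphi_i$ be functions such that $g=\sum\xi_i\varphi_i$ belongs to $\mathcal G_r$ whenever all $|\xi_i|\le1$. Give the $\xi_i$ independent prior densities $\cos^2(\pi x/2)$ on $[-1,1]$, each with Fisher information $\pi^2$.

Condition on $U$, $V$ and the whole path $B$. For a finite sum $f=\sum v_i\varphi_i$, which may depend on the path, put
$$I=\pi^2\sum v_i^2+\sigma^{-2}\sum_t|\nabla f(z_t)|^2.$$
Suppose $I<\infty$. Move $\xi$ by $uv$ and each $\varepsilon_t$ by $-u\nabla f(z_t)/\sigma$, leaving $\varepsilon_t$ fixed if $\sigma=0$. The data do not change, while $\theta(g)$ increases by $u\theta(f)$.

Integration by parts along these lines shows that $\theta(f)$ is the expectation of $\theta(g)-\hat\theta$ times a score with second moment $I$. Hence, under the prior,
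$$E[(\hat\theta-\theta(g))^2\mid U,V,B]\ge\theta(f)^2/I. \tag{3.5}$$

*Step 4. A function that rises along the path.* Put $\eta=(r-1)/3$, and for $A\ge1$ let
$$H(u)=A(1+u)^{2+\eta}.$$
For a path $X$ on an interval, call a time $\tau$ *free* if
$$t-s<H(|X(t)-X(s)|)\quad\text{for all }s\le\tau\le t\text{ in the interval.}$$
Let $q(N,A)$ be the probability that $0$ is free for a two-sided Brownian motion on $[-N,N]$. We prove that there is a constant $C_1$ such that, whenever $N=4^J\ge C_1AM$ and $a>1$,
$$R^*\ge c_aA^{-2}N^{1-r}q(N,A)^{1+1/a}. \tag{3.6}$$

Let $X(\tau)=2^JB(\tau/N)$ on $[0,N]$. Observation $t$ is made at time $\tau_t=tN/n$. Let $F(\tau)$ be the Lebesgue measure of the free times before $\tau$. Then $\bar q=EF(N)/N$ is at least $q(N,A)$.

Let $\psi$ be the tensor product B-spline of degree $\lceil r\rceil+1$, and let $C_0$ be the diameter of its support. Put $\psi_{jk}(x)=\psi(2^jx-k)$ for $0\le j\le J$ and $k\in\mathbb Z^p$. Each level is a partition of unity, and
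$$\psi_{j-1,l}=\sum_k\mu_{kl}\psi_{jk},\qquad\mu_{kl}\ge0,\qquad\sum_l\mu_{kl}=1.$$
If $\mu_{kl}>0$, the support of $\psi_{jk}$ lies in that of $\psi_{j-1,l}$.

Put $H_j=H(C_02^{J-j})$ and $C_1=(1+C_0)^{2+\eta}$, so that $N\ge H_JM$. The definition of a free time gives the following fact.

(∗) If two observations lie in one support of level $j$ and a free time lies between them, their times differ by less than $H_j$.

Call $(j,k)$ active if the closed support of $\psi_{jk}$ contains some $z_t$. Choose one such $t$, taking $0$ or $n$ when possible, and put $F_{jk}=F(\tau_t)$. Define
$$d_{0k}=F_{0k},\qquad d_{jk}=F_{jk}-\sum_l\mu_{kl}F_{j-1,l},\qquad f=\sum_{(j,k)\text{ active}}d_{jk}\psi_{jk}.$$
Near each observation the inactive functions vanish, so the sum telescopes to $\sum_kF_{Jk}\psi_{Jk}$ there. Hence $\theta(f)=F(N)$. This remains true if $z_0$ and $z_n$ share a support of level $J$, because then $F\equiv0$ by (∗).

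Let $o_{jk}$ be the oscillation of $F(\tau_t)$ over the observations in the support of $\psi_{jk}$. Let $n_j(\tau)$ count the supports of level $j$ that the continuous path meets at times within $H_j$ of $\tau$. By (∗),
$$o_{jk}\le H_j,\qquad\sum_ko_{jk}\le\int_0^N1\{\tau\text{ free}\}\,n_j(\tau)\,d\tau.$$
Cutting the time window into intervals of length $4^{J-j}$ shows that $n_j(\tau)$ has $L^a$ norm at most $C_aA2^{(J-j)\eta}$. For $j\ge1$ we have $\sum_kd_{jk}^2\le C\sum_lo_{j-1,l}^2$. Hölder's inequality now yields
$$E\sum_kd_{jk}^2\le C_aA^22^{(J-j)(2+2\eta)}N\bar q^{\,1-1/a}. \tag{3.7}$$
This also holds for $j=0$. Indeed, $\sum_kd_{0k}^2$ is at most $NF(N)$ times the number of active supports of level $0$, and that number has bounded moments.

In Step 3 take
$$\varphi_{jk}=c_02^{-Jr+(J-j)(1+2\eta)}\psi_{jk}.$$
Level $j$ contributes at most $Cc_02^{-(J-j)\eta}$ to the Hölder norm, so a small $c_0$ is admissible. By (3.7), the coefficients of $f$ in this family satisfy
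$$E\sum v_{jk}^2\le C_aA^2N^{r+1}\bar q^{\,1-1/a}\sum_j2^{-2(J-j)\eta}.$$

It remains to bound the gradients. Let $o_t$ be the largest $|F(\tau_s)-F(\tau_t)|$ over observations $s$ that share a support of level $J$ with $t$. Since $\sum_k\nabla\psi_{Jk}=0$, we have $|\nabla f(z_t)|\le C2^Jo_t$.

If $N/n\ge H_J$, then every $o_t=0$ by (∗). Otherwise $M<n$, so that $n/\sigma^2=M^r\le N^r$. In this case a free time contributes to $o_t$ for at most $3H_Jn/N$ values of $t$. Thus $\sum o_t^2\le3H_J^2F(N)n/N$, and
$$\sigma^{-2}\sum_t|\nabla f(z_t)|^2\le CA^2N^rF(N).$$
In both cases $EI\le C_aA^2N^{r+1}\bar q^{\,1-1/a}$. By (3.5) and Cauchy–Schwarz, $R^*\ge(EF(N))^2/EI$. This proves (3.6).

*Step 5. Free times for $p\ge5$.* If $0$ is not free, there are $T=2^iA$ with $i\ge0$, and times $s\le0\le t$, such that
$$T\le t-s\le2T,\qquad|X(t)-X(s)|\le\delta:=(2T)^{1/(2+\eta)}.$$
For large $A$ we have $\delta^2\le T/4$. Cover $[-2T,2T]$ by intervals of length $\delta^2$. There are at most $C(T/\delta^2)^2$ pairs of intervals that could contain $s$ and $t$, and the two members of such a pair are at least $T/2$ apart.

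The increment across the gap has density at most $CT^{-p/2}$ and is independent of the oscillations on the two intervals. Each pair thus has probability at most $C(\delta^2/T)^{p/2}$. Therefore
$$1-q(N,A)\le C\sum_T(\delta^2/T)^{(p-4)/2}\le\tfrac12$$
when $A$ is a large constant. Taking $N\asymp M$ in (3.6) completes the proof. ∎

**THEOREM 3.** *In model (1.4) the following bounds hold, the upper bounds under assumption D:*
$$\begin{aligned}p=2:&\quad M^{3/8-r-o(1)}\le R^*\le R(\hat\theta_S)\le M^{5/8-r+o(1)},\\p=3:&\quad M^{1/2-r-o(1)}\le R^*\le R(\hat\theta_S)\le M^{5/6-r+o(1)},\\p=4:&\quad M^{1-r-o(1)}\le R^*\le R(\hat\theta_S)=o(M^{1-r}).\end{aligned} \tag{3.8}$$
*Further, if D holds and $r$ is not an integer, then for every $p\ge2$,*
$$R(\hat\theta_S)\le C(\log n)^{p/2}R^*. \tag{3.9}$$

PROOF: *Step 1. The lower bounds.* Put $\zeta_4=0$. It suffices to show that for each fixed $\epsilon\in(0,1)$ and $A=N^\epsilon$,
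$$q(N,A)\ge N^{-\zeta_p-o(1)}. \tag{3.10}$$
We may then take $N\asymp M^{1/(1-\epsilon)}$ in (3.6), with $\epsilon$ arbitrarily small and $a$ arbitrarily large.

For $T$ a power of two, put $\delta=(2T/A)^{1/2}$. Let $E_T$ be the event that $|X(t)-X(s)|\le\delta$ for some $s\le0\le t$ with $T/2<\max(-s,t)\le T$. If $0$ is not free, then $E_T$ occurs for some $T\in[A/2,2N]$.

*The cases $p=2,3$.* Fix such a $T$, so that $\delta\ge1$. Given the backward path, let $Q_T$ be the supremum of the probability that a new Brownian path of duration $T$, started within $\delta$ of $X[-T,0]$, misses $X[-2T,-1]$. We first prove an estimate of a kind used by Lawler (1996):
$$P(Q_T>N^{-c})=O(N^{-2})\quad\text{for some }c=c(\epsilon)>0. \tag{3.11}$$

Consider the grid times $s=-1-l\delta^2$ in $[-T,-1]$. There are at most $N$ of them. Except with probability smaller than any power of $N$, every permitted starting point lies within $u_0=2\delta\log N$ of some $X(s)$.

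Fix $s$, and put $u_i=4^iu_0$ and $k=\lfloor\frac14\log_4A\rfloor$. A Brownian motion leaves a ball of radius $u_k$ within time $T$, again except with probability smaller than any power of $N$.

Run $X$ backward from $s$, and measure radii from $X(s)$. For $i<k$, take its segment between the first visits to radii $2u_i$ and $3u_i$. Let $h_i$ be the infimum, over starting points at radius $u_i$, of the probability that a new path hits this segment before reaching radius $u_{i+1}$.

The $h_i$ are i.i.d. by scaling, rotation invariance and the strong Markov property. They are positive by Theorem 1(a), since the Green potential of a nonzero measure is bounded below on compact subsets of the ball. The new path avoids all these segments with probability at most $\prod_{i<k}(1-h_i)$. For a large constant $\beta$, Markov's inequality gives
$$P\Big(\prod_{i<k}(1-h_i)>e^{-k/\beta}\Big)\le\big(e\,E(1-h_0)^\beta\big)^k\le N^{-3}.$$
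A union bound over the grid proves (3.11).

Let $D_T$ be the event that $X[-T,-1]$ and $X[1,T]$ are disjoint. By Theorem 1(b), $P(D_T)\asymp T^{-\zeta_p}$. By symmetry, consider the part of $E_T$ on which $t>T/2$. Let $\tau$ be the first time in $[T/2,T]$ at which $X$ is within $\delta$ of $X[-T,0]$. If $D_{8N}$ also occurs, then:

1. $D_{T/2}$ occurs;
2. $X[\tau,\tau+T]$ misses $X[-2T,-1]$;
3. $X[2T,8N]$ misses $X[-8N,-2T]$.

Outside an event of probability $O(N^{-2})$, we have $|X(2T)-X(-2T)|\le\sqrt T\log N$. Successive conditioning, with (3.11) and Theorem 1(b), gives
$$P(D_{8N}\cap E_T)\le CT^{-\zeta_p}N^{-c}(T\log^2N/N)^{\zeta_p}+O(N^{-2}).$$
The sum over the $O(\log N)$ values of $T$ is $o(P(D_{8N}))$. This proves (3.10).

*The case $p=4$.* Let $\Lambda$ be a large power of two. Let $G_T$ be the event that $E_T$ fails and $\sup_{|t|\le T}|X(t)|\le\Lambda\sqrt T$. Condition on the path over $|t|\le T/\Lambda^4$, and suppose that $G_{T/\Lambda^4}$ holds. This inner piece lies in the ball of radius $\sqrt T/\Lambda$. For large $N$, the event $G_T$ can then fail in only three ways.

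1. An outer piece moves farther than $\Lambda\sqrt T/2$. This has probability at most $C/\Lambda^2$.
2. The path visits the ball of radius $2\sqrt T/\Lambda$ at a time with $T/2\le|t|\le T$. In $\mathbb R^4$ this has probability at most $C/\Lambda^2$.
3. One outer piece, at such a time, comes within $\delta$ of the other.

The third probability tends to zero by Theorem 1(a), because $\delta/\sqrt T\to0$. The convergence is uniform, since the rescaled position at time $\pm T/2$, relative to the start of the other piece, has density at most a constant times the standard normal density.

The conditional probability of failure is therefore at most $\beta=C/\Lambda^2$. The same bound holds unconditionally. Let $P_i=P(G_1\cap G_2\cap G_4\cap\dots\cap G_{2^i})$, with $P_i=1$ for $i<0$, and put $l=4\log_2\Lambda$. Then
$$P_i\ge P_{i-1}-\beta P_{i-l}.$$
For large $\Lambda$ we have $\beta l\le1/4$, and induction gives $P_i\ge(1-2\beta)P_{i-1}$. Thus $q(N,A)\ge(1-2\beta)^{2+\log_2N}$. Since $\Lambda$ is arbitrary, (3.10) follows.

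*Step 2. The risk of the spline index.* Put $B^*=1+\sup_{[0,1]}|B|$. We show that under D,
$$R(\hat\theta_S)\le CE[(B^*)^pK]. \tag{3.12}$$
The noise contributes at most $4EK$. The remaining error is $\nu(g(U+V\,\cdot))$, where $\nu=\nu_w$ depends only on $B$ and $\|\nu\|_*^2\le K$.

Let $1_l$ be the indicator of $2^l\le B^*<2^{l+1}$. On this event we may replace $g$ by its product $g_l$ with a smooth cutoff, supported in a ball of radius $C2^l$. The Hölder bound on finite differences and Plancherel's identity give
$$\int|g_l|^2\le C2^{lp},\qquad\int_{2^j\le|\omega|<2^{j+1}}|\hat g_l(\omega)|^2d\omega\le C2^{lp}2^{-2jr}\quad(j\ge0).$$
The part of $g_l$ with frequencies $|\omega|<1$ has squared Sobolev norm at most $C2^{lp}$. It contributes at most $C2^{lp}E[1_lK]$ to the mean squared error.

For the other part put $\Psi_l(\omega)=E[1_l|\hat\nu(\omega)|^2]$. This function is radial, because rotating $B$ rotates the weights and preserves the law of $B$. Since $V$ has a bounded density,
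$$E\Psi_l(V\omega)\le C|\omega|^{-p}\int_{|\omega|\le|\omega'|\le2|\omega|}\Psi_l(\omega')\,d\omega'.$$
Since $U$ has a bounded density, Plancherel's identity in $U$ bounds the contribution of this part by
$$C\int_{|\omega|\ge1}|\hat g_l(\omega)|^2E\Psi_l(V\omega)\,d\omega\le C2^{lp}\int(1+|\omega|^2)^{-r-p/2}\Psi_l(\omega)\,d\omega\le C2^{lp}E[1_lK].$$
Summing over $l$ proves (3.12).

Now let $r$ be a noninteger. Take a sufficiently regular basis of compactly supported wavelets $\psi_i$, normalized in the supremum norm, with levels $j(i)\ge0$. The family $\varphi_i=c_02^{-j(i)r}\psi_i$ is admissible in (3.5), and $\|\sum v_i\varphi_i\|^2\asymp\sum v_i^2$ (Meyer, 1992).

Finite wavelet sums are dense, also within the closed subspace of finite codimension where all $\nabla f(z_t)=0$. The change of variable $x\mapsto U+Vx$ alters norms by bounded factors. Hence (3.5) and (2.2) give $R^*\ge cEK$.

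Since $K\le C$ and $B^*$ has Gaussian tails, (3.12) gives
$$R(\hat\theta_S)\le C(\log n)^{p/2}EK+n^{-r}.$$
The lower bounds already proved imply $R^*\ge cn^{-r}$, and (3.9) follows.

*Step 3. Bypassing links.* Use the blocks of Section 2.1 on the path $B$, with $\rho=(m/n)^{1/2}$. Let $\ell=\ell(\rho)$ be the least number of hops, each of length at most $\rho$, in a chain $B(0)=x_0,x_1,\dots,x_\ell=B(1)$ of points of $B[0,1]$. We prove that for every $a>1$, with $m_0$ large enough,
$$E[(B^*)^pK]\le C_aM^{1-r}(E\ell/M)^{1-1/a}. \tag{3.13}$$

In a shortest chain, nonadjacent points are more than $\rho$ apart. A ball of radius $u\rho$, $u\ge1$, therefore holds at most $Cu^p$ of them. Assign $x_i$ to a block $j(i)$ during which it is visited. Block $j$ receives at most $C\Gamma_j^p$ points.

Let $f$ be admissible in (2.2). Let $G\ge0$ be the density of its squared Sobolev seminorm of order $r+p/2$, with one variable integrated out if this order is fractional. Then $\int G\le C$.

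Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980) give a polynomial $Q$ of degree at most $d$ with
$$\sup_{\Omega_j}|\nabla f-\nabla Q|\le C(\Gamma_j\rho)^{r-1}\Big(\int_{\Omega_j}G\Big)^{1/2}.$$
Put
$$Y_j=\sum_{t\in\text{block }j}|\nabla f(b_t)|^2,\qquad G_i=\int G(x)(1+|x-x_i|/\rho)^{-p-1}dx.$$
The segment from $x_i$ to $x_{i+1}$ lies in $\Omega_{j(i)}$. Applying (3.2) to $\nabla Q$ gives
$$|f(x_{i+1})-f(x_i)|\le C\Gamma_{j(i)}^C\big[(Y_{j(i)}/n)^{1/2}+\rho^rG_i^{1/2}\big].$$
The separation of the chain gives $\sum_iG_i\le C$ and $\sum_i\Gamma_{j(i)}^{-p}Y_{j(i)}\le C\sigma^2$. By the Cauchy–Schwarz and Hölder inequalities,
$$K\le CM^{-r}\sum_{i<\ell}\Gamma_{j(i)}^C\le CM^{-r}\ell^{1-1/a}\Big(\sum_j\Gamma_j^{Ca+p}\Big)^{1/a}.$$
Multiply by $(B^*)^p$ and take expectations. Hölder's inequality and the moment bounds on $\Gamma_j$ give (3.13).

Since $a$ is arbitrary and $\rho^2\asymp1/M$, the upper bounds in (3.8) will follow from
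$$E\ell\le\rho^{-5/4-o(1)}\ \ (p=2),\qquad E\ell\le\rho^{-5/3-o(1)}\ \ (p=3),\qquad E\ell=o(\rho^{-2})\ \ (p=4). \tag{3.14}$$

*Step 4. Short chains for $p=2,3$.* Couple $B$ with a rescaled simple random walk of $L=\lceil\rho^{-2}\log^4(1/\rho)\rceil$ steps. By Theorem 1(d), the step length and the coupling error are below $\rho/3$, except with probability $O(L^{-4})$. The exception is negligible, since the chain of successive exits from $\rho$-balls gives $E\ell^2\le C\rho^{-4}$. It thus suffices to bound the expected graph distance between the ends of the walk within its trace.

When $u\ge\log^{10}L$ steps remain, run the walk until it leaves the ball of radius $\sqrt u/\log L$ about its current position. Erase the loops of this stage, and repeat. Except with probability $O(e^{-c\log^2L})$, a stage lasts between $u/\log^4L$ and $u$ steps.

Outside a negligible event there are therefore $O(\log^5L)$ stages, followed by at most $\log^{10}L$ steps. Applying Theorem 1(c) to each stage proves the first two bounds in (3.14).

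*Step 5. Short chains for $p=4$.* Call an interval $[s,t]$ a loop if $|X(t)-X(s)|\le1$. We first show that, with some probability $c_1>0$, time $0$ lies in arbitrarily long loops.

Let $O(x)$ and $O'(x)$ be the times spent within $1/2$ of $x$ during $[0,T]$ and $[-T,0]$. Put
$$Z_T=\int O(x)O'(x)\,dx,\qquad\gamma_u(x)=\int_0^TP(|X(t)-x|\le u)\,dt.$$
For fixed $u$,
$$\int\gamma_u^2\asymp\int_0^T\!\!\int_0^T(1+s+t)^{-2}ds\,dt\asymp\log T.$$
The Markov property gives $EO(x)O(y)\le(\gamma_{1/2}(x)+\gamma_{1/2}(y))\gamma_1(x-y)$. Thus $EZ_T\asymp\log T$ and $EZ_T^2\le C\log^2T$. By the Paley–Zygmund inequality and monotonicity, $P(Z_\infty=\infty)\ge c_1>0$. This gives the required loops.

Let $\ell(s,t)$ be the least number of hops of length at most one from $X(s)$ to $X(t)$ within $X[s,t]$. By the subadditive ergodic theorem, $\ell(0,T)/T$ converges in $L^1$ to a constant $\gamma\ge0$. By scaling, we must show that $\gamma=0$.

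Fix $T_0<T_1$. Choose $T_2$ so that a given time lies in a loop with length in $[T_1,T_2]$ with probability at least $c_1/2$. The union of such loops inside $[0,T]$ has expected length at least $c_1(T-2T_2)/2$. By Vitali's lemma, a disjoint subfamily covers a fifth of the length of this union. Cross each of these loops, at most $T/T_1$ in number, in one hop.

Cut the remaining intervals by a fixed grid of cells of length $T_0$. The whole cells cost at most $\gamma$ times the remaining time, plus the sum of $|\ell(\text{cell})-\gamma T_0|$ over all cells.

There are at most $2T/T_1+2$ partial cells, all in distinct cells. The largest cost of a subinterval of a cell has finite second moment. By Cauchy–Schwarz, the expected cost of the partial cells is at most $C(T_0)T/\sqrt{T_1}$ for $T\ge T_1$. Letting $T\to\infty$ gives
$$\gamma\le(1-c_1/10)\gamma+E|\ell(0,T_0)/T_0-\gamma|+C(T_0)/\sqrt{T_1}+1/T_1.$$
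Let $T_1\to\infty$ and then $T_0\to\infty$. We obtain $\gamma=0$. ∎

**THEOREM 4.** *In model (1.4), for every $p\ge2$,*
$$R(\hat\theta_T)\asymp n^{1-\min(r,3)}+\sigma^2. \tag{3.15}$$
*Consequently, if $\sigma=0$ and D holds, then $R(\hat\theta_T)=O(R^*)$ if and only if $p\ge5$ and $r\le3$. Assumption D is needed only to exclude $p\le4$.*

PROOF: The noise adds a variance of order $\sigma^2$, whatever $g$ may be. Without noise, the error of one link changes sign under reversal and is at most $C|z_t-z_{t-1}|^{\min(r,3)}$. Thus (3.4) gives the upper bound.

For the lower bound, fix $U$ and $V$ and let $x_t$ be the first coordinate of $z_t$. For the function $e^{i\omega x}$, $\omega\ge1$, the true change minus link $t$ is $e^{i\omega x_{t-1}}e_0(D_t)$, where
$$D_t=\omega(x_t-x_{t-1})\sim N(0,v),\qquad v=\omega^2V^2/n,\qquad e_0(D)=e^{iD}-1-\tfrac12iD(1+e^{iD}).$$
Put $\beta=Ee_0(D)/(Ee^{iD}-1)$ and $e_1(D)=e_0(D)-\beta(e^{iD}-1)$, so that $Ee_1(D)=0$. The total error is a martingale with second moment $nE|e_1(D)|^2$, plus a telescoping term of modulus at most $2|\beta|$.

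For $\omega=\sqrt n$ we have $v\in[1,4]$ and $|\beta|\le C$. Also $E|e_1|^2\ge c$, because $e_0$ is not a multiple of $e^{iD}-1$. The total error then has second moment at least $cn$.

As $v\to0$, Taylor expansion gives $\beta\sim v/4$ and $E|e_1|^2\sim v^3/24$. A large fixed $\omega$ therefore gives second moment at least $cn^{-2}$.

The real and imaginary parts of $c\omega^{-r}e^{i\omega x}$ belong to $\mathcal G_r$. Hence the noiseless risk is at least $c\max(n^{1-r},n^{-2})$, which proves (3.15). The last assertions follow from Theorems 2 and 3. ∎

**REMARK 1.** The lower bounds remain true if the index may also use the costs in (1.1), the supremum in (1.5) being taken over the $\alpha_t$ as well. Give the $\alpha_t$ independent $N(0,\tau^2)$ priors, and move them by $uf(z_t)$ in the proof of (3.5). This adds $\tau^{-2}\sum f(z_t)^2$ to $I$, and we may let $\tau\to\infty$.

**REMARK 2.** For $r\ge2$, monotonicity and concavity in prices do not improve the lower bounds. Make the constant defining $\mathcal G_r$ small, and add to $g$ a known Cobb Douglas term with positive elasticities and shares. Let $s$ be the vector of shares other than the numeraire's. The shares stay positive, and the price block of $\nabla^2g+ss'-\mathrm{diag}(s)$ stays negative definite almost everywhere. Every resulting cost function is increasing, and concave in prices.

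**REMARK 3.** Vinod and Ullah observe that kernel estimates converge more slowly as regressors are added. Once elasticities are available as in (1.4), the minimax exponent for the index is the same for all $p\ge4$. On the other hand, with fixed $\sigma>0$, no index is uniformly root-$n$ consistent in mean square for any $p\ge2$ and finite $r$.

## 4. EXAMPLES

Table 1 illustrates the theorems for $r=2$.

**Table 1: Root Mean Squared Error with Exact Elasticities, $r=2$**

| $p$ | Törnqvist index | Lower bound for all indexes | Attained |
|---|---|---|---|
| 2 | $n^{-1/2}$ | $n^{-13/16-o(1)}$ | $n^{-11/16+o(1)}$ |
| 3 | $n^{-1/2}$ | $n^{-3/4-o(1)}$ | $n^{-7/12+o(1)}$ |
| 4 | $n^{-1/2}$ | $n^{-1/2-o(1)}$ | $o(n^{-1/2})$ |
| $\ge5$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

Note: The last column assumes D for $p\le4$. For $\sigma=1$, replace $n$ by $\sqrt n$ in the last two columns. The Törnqvist error then does not tend to zero.

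The railroad cost function of Vinod and Ullah has four outputs and five inputs, so $p=8$. In a model of that size, no formula improves the order of the Törnqvist error when $r\le3$ and the elasticities are exact. With noisy elasticities, or with $r>3$, the block index recovers the optimal rate.

Their Bell System production function has $p=2$ if technology is treated as a neutral shift. In a model of that size, under D, comparing nonadjacent dates gains a power of $n$. We do not claim that either data set follows (1.4).

## 5. FINAL REMARKS

Better elasticity estimates improve a productivity index only up to a limit set by the geometry of the observed path. In the Brownian model this limit is (3.1) when there are five or more arguments, and chaining attains it. With fewer arguments, and under D, it pays to link dates at which the firm was in nearly the same position. This gives a minimax basis for the kind of linking proposed by Hill (2001).

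We have not found the exponent of $R^*$ for $p=2,3$, or the size of the subpolynomial gain for $p=4$. Under D and for noninteger $r$, (3.9) shows that the spline index attains the minimax risk in these cases up to a logarithmic factor. Whether D can be removed is left open.
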